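# On the Limit Laws of Empirical Insurance Premiums and Their Domains of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find all limit laws, under affine normalization, of the empirical PH-transform premium of i.i.d. non-negative risks, and the exact domain of attraction of each. No moment or smoothness condition is imposed on the risk. A non-degenerate limit exists if and only if the influence variable of the premium is attracted to a stable law. The same criterion holds for the right tail deviation, and for distortion premiums whose weight function is continuous and smoothly regularly varying at zero with index greater than $-1$, provided that the influence variable is not constant. If the PH index is below $1/2$ and the risk is unbounded, the empirical premium has a limit law exactly when the largest claim has one.

**Keywords:** PH-transform premium, Right tail deviation, L-statistics, Domain of attraction, Poisson integrals, Tauberian theorem.

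## 1 Introduction and main results

Let the risk $X$ be a non-negative random variable (r.v.) with distribution function $F$, and put $S=1-F$. Many premiums and risk loadings have the form

$$H=\int_0^\infty g(S(x))dx,\qquad g(u)=\int_0^uJ(v)dv. \tag{1.1}$$

For $0<\alpha<1$, the choice $g(u)=u^\alpha$ gives the PH-transform premium of Wang [1]. The choice $g(u)=u^\alpha-u$ gives the right tail deviation, introduced in [2] with $\alpha=1/2$. If $S_n$ is the empirical survival function of independent copies $X_1,\dots,X_n$ of $X$, the natural estimator of $H$ is

$$H_n=\int_0^\infty g(S_n(x))dx .$$

Cheng, Wang and Yang [3] asked how close $H_n$ is to $H$ for these two choices of $g$. They proved a strong law and a central limit theorem; see also Jones and Zitikis [4]. The condition of their central limit theorem excludes sufficiently heavy tails for every $\alpha$, and excludes all unbounded risks when $\alpha\le1/2$.

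We say that $H_n$ *has a limit law* if there are constants $a_n>0$, $b_n$ and a non-degenerate r.v. $W$ such that

$$(H_n-b_n)/a_n\xrightarrow{d}W . \tag{1.2}$$

For which $F$ does this happen, and which $W$ occur? For $g(u)=u^\alpha$, the estimator is the sample mean at $\alpha=1$ and tends to the sample maximum as $\alpha\downarrow0$. At these two ends the answers are the classical theories of stable laws and of extreme value laws. Both use the fact that the statistic of a sample can be computed from the statistics of its parts. For $0<\alpha<1$ there is no such rule.

We answer both questions under the following condition on the weight function.

**(J)** *$J$ is continuous on $(0,1]$, is positive and continuously differentiable near $0$, and $uJ'(u)/J(u)\to\alpha-1$ as $u\downarrow0$, for some $\alpha>0$.*

Both examples above satisfy (J). Define the influence variable

$$Y=\int_0^XJ(S(x))dx,$$

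and define $Y_i$ from $X_i$ in the same way. The variable $Y$ is a.s. finite and is bounded below. For $0<p<2$, write $Y\in\mathcal D(p)$ if $P(Y>y)$ is regularly varying with index $-p$. Write $Y\in\mathcal D(2)$ if $Y$ is non-degenerate and $EY^2\mathbf 1_{\{|Y|\le y\}}$ is slowly varying. These are the domains of attraction of the stable laws for sums ([5], Section XVII.5).

Let $N$ be a Poisson process of rate one, and put

$$W_{\alpha,p}=\frac1{\alpha p}\int_0^\infty\big[N(t)^\alpha-t^\alpha\mathbf 1_{\{t>1\}}\big]\,t^{-\alpha-1/p}dt,\qquad 0<p<2 .$$

We begin with the direct statement.

**Theorem 1** Assume (J).

(i) If $Y\in\mathcal D(2)$ and $c_n^{-1}\sum_{i\le n}(Y_i-EY)\xrightarrow{d}N(0,1)$, then $H$ is finite and $n(H_n-H)/c_n\xrightarrow{d}N(0,1)$.

(ii) Let $Y\in\mathcal D(p)$ with $p<2$. Let $c_n$ be the $(1-1/n)$-quantile of $Y$, and let $h_n=\int_0^\infty g(S(x))\mathbf 1_{\{S(x)>1/n\}}dx$. Then

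$$n(H_n-h_n)/c_n\xrightarrow{d}W_{\alpha,p}.$$

If $p>1$, then $H$ is finite and $n(H_n-H)/c_n\xrightarrow{d}W_{\alpha,p}-1/(\alpha(p-1))$.

Our main result is that nothing else can happen.

**Theorem 2** Assume (J), and let $Y$ be non-degenerate. Then $H_n$ has a limit law if and only if $Y\in\mathcal D(p)$ for some $p\in(0,2]$. The limit is normal if $p=2$, and is of the type of $W_{\alpha,p}$ if $p<2$. For fixed $\alpha$, different values of $p$ give different types.

For the PH-transform premium, $Y$ is non-degenerate whenever $X$ is. In general this assumption is needed. For $g(u)=\sqrt u-u$ and a Bernoulli risk with mean $1/4$, we have $Y=0$ and the limit is a negative multiple of a chi-square variable.

Let $\mathcal M(\gamma)$ denote the max-domain of attraction with extreme value index $\gamma$.

**Corollary of Theorem 2** Assume (J), and let $Y$ be non-degenerate.

(a) $H_n$ has a non-normal limit law if and only if $F\in\mathcal M(\gamma)$ for some $\gamma>\alpha-1/2$. In that case $1/p=\gamma+1-\alpha$.

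(b) If $F\in\mathcal M(\gamma)$ with $\gamma\le\alpha-1/2$, then $H_n$ is asymptotically normal.

(c) If $\alpha<1/2$ and $X$ is unbounded, then $H_n$ has a limit law if and only if $\max_{i\le n}X_i$ has one, and the limit is never normal.

For example, when $\alpha<1/2$ the empirical premium of a geometric risk has no limit law under any affine normalization. For Wang's right tail deviation ($\alpha=1/2$), all risks in the Gumbel domain give normal limits and all risks in the Fréchet domains give non-normal ones. For the standard exponential risk, $Y=e^{X/2}-1-X$ and $\sqrt{n/\log n}\,(H_n-H)\xrightarrow{d}N(0,1)$.

The closest earlier work is that of Mason and Shorack [6], [7]. For L-statistics with regularly varying scores, they introduced the variable $Y$ and showed that asymptotic normality is equivalent to $Y\in\mathcal D(2)$. They also represented the subsequential limits by Poisson integrals, following the quantile method of Csörgő, Haeusler and Mason [8]. Sufficient conditions for non-normal limits were given by Barczyk, Janssen and Pauly [9]. Theorem 1, Lemmas 1 and 2, and the normal case of Theorem 2 belong to this circle of ideas. We prove them in the form that we need.

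To our knowledge, the converse for non-normal limits is new. Its nearest analogue is Kesten's theorem [10] that lightly trimmed sums converge in law only if the full sums do. It does not follow by linearizing $H_n$: for $\alpha\ne1$, the limit $W_{\alpha,p}$ does not even have the same finite moments as the stable limit of $\sum Y_i$ (see (3.2)).

The idea of the proof is that the missing rule for combining samples reappears asymptotically in the tails of $W$. If some moment of $W$ is infinite, we use the upper tail. Otherwise we use the lower tail. There the rule is precise enough to recover the bias of $H_n$ from the law of $W$, although $b_n$ is arbitrary. Wiener's theorem then recovers the tail of $F$ from the bias.

Section 2 proves Theorem 1. Section 3 contains the lemmas on Poisson integrals, and Section 4 proves Theorem 2 and its corollary.

## 2 Proof of Theorem 1

The letters $c,C$ denote positive constants which may change from line to line.

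We first modify $J$ away from zero. Choose $u_1$ so small that $J>0$ and $|uJ'(u)/J(u)-(\alpha-1)|\le\alpha/2$ on $(0,u_1]$. Let $\tilde J=J$ on $(0,u_1]$, and let $\tilde J(u)=J(u_1)(u/u_1)^{\alpha-1}$ for $u>u_1$. Then

$$(v/u)^{\alpha/2-1}\le \tilde J(v)/\tilde J(u)\le(v/u)^{3\alpha/2-1},\qquad 0<u\le v\le1. \tag{2.1}$$

A tilde will mark quantities computed from $\tilde J$. The function $g-\tilde g$ is continuously differentiable and vanishes on $[0,u_1]$, so $Y-\tilde Y$ is bounded. Also $\sup|S_n-S|=O_P(n^{-1/2})$, and the set $\{x\ge0:S(x)>u_1/2\}$ is bounded. Taylor's formula therefore gives

$$n(H_n-\tilde H_n)=n\int_0^\infty(g-\tilde g)(S(x))dx+\sum_{i\le n}\big[Y_i-\tilde Y_i-E(Y-\tilde Y)\big]+o_P(\sqrt n). \tag{2.2}$$

Let $m$ be the image under $S$ of Lebesgue measure on $\{x\ge0:S(x)>0\}$. Put

$$k(u)=\int_{[u,1]}\tilde J\,dm,$$

with $k(u)=0$ for $u>1$. We may take $X_i=m[U_i,1]$ and $\tilde Y_i=k(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. Let $B_n(t)=\#\{i\le n:nU_i\le t\}$.

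For a measure $\kappa$ on $(0,\infty)$ write $\bar\kappa(t)=\kappa[t,\infty)$. Given $c_n>0$, define $\kappa_n$ by $\bar\kappa_n(t)=k(t/n)/c_n$. Then

$$\Delta_n:=\frac{n(\tilde H_n-\tilde h_n)}{c_n}=\int\varphi_n(B_n(t),t)\,\kappa_n(dt),\qquad \varphi_n(j,t):=\int_{t\mathbf 1_{\{t>1\}}}^{j}\frac{\tilde J(s/n)}{\tilde J(t/n)}\,ds. \tag{2.3}$$

Put

$$\varphi(j,t)=\frac{j^\alpha t^{1-\alpha}-t}{\alpha},\qquad \xi_t=N(t)-t-\varphi(N(t),t).$$

For $t>1$, by (2.1), both $\varphi_n(j,t)$ and $\varphi(j,t)$ differ from $j-t$ by at most $Ct(|j/t-1|^2+|j/t-1|^{2+2\alpha})$. The absolute central moments of order $r$ of $B_n(t)$ and $N(t)$ are $O(t^{r/2})$ for $t\geq 1$. Hence, for each $r\ge1$,

$$\sup_n\sup_{1<t\le n}E|\varphi_n(B_n(t),t)-(B_n(t)-t)|^r<\infty,\qquad \sup_{t>1}E|\xi_t|^r<\infty. \tag{2.4}$$

Call $\kappa$ *admissible* if $\bar\kappa$ is finite and $\int_1^\infty\bar\kappa^2dt<\infty$. This implies $\bar\kappa(t)=o(t^{-1/2})$ as $t\to\infty$. For $T\ge1$ put $f_T(t)=\kappa([t,\infty)\cap(T,\infty))$ and

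$$L_T=\int_{(T,\infty)}(N(t)-t)\,d\kappa=\int_0^\infty f_T(t)\,d(N(t)-t),\qquad R_T=\int_{(T,\infty)}\xi_t\,d\kappa .$$

The first integral converges in $L^2$, and the second converges absolutely by (2.4). Define

$$W(\kappa)=\frac1\alpha\int_{(0,1]}N(t)^\alpha t^{1-\alpha}d\kappa+\int_{(1,\infty)}\varphi(N(t),t)\,d\kappa,$$

where the last integral means $L_1-R_1$. If $\bar\kappa(t)=t^{-1/p}$, then $W(\kappa)=W_{\alpha,p}$.

We write $\kappa_n\to(\kappa,\sigma)$ if $\kappa$ is admissible, $\bar\kappa_n\to\bar\kappa$ at continuity points, and

$$\int_1^\infty\bar\kappa_n^2dt\to\sigma^2+\int_1^\infty\bar\kappa^2dt.$$

Let $Z$ be a standard normal r.v. independent of $N$.

**Lemma 1** Let $\kappa_n$ be any measures on $(0,n]$ with $\bar\kappa_n$ finite. Suppose that along a subsequence $\kappa_n\to(\kappa,\sigma)$, and $\sqrt n\,\bar\kappa_n(un)\to0$ for every $u>0$. Then there are constants $d_n$ such that, along this subsequence,

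$$\int\varphi_n(B_n(t),t)\,d\kappa_n-d_n\xrightarrow{d}W(\kappa)+\sigma Z .$$

If $\kappa\{1\}=0$, one may take $d_n=0$.

**Proof** Fix a continuity point $T>1$ of $\bar\kappa$. Let $f_{n,T}(t)=\kappa_n([t,\infty)\cap(T,\infty))$ and

$$L_{n,T}=\int_{(T,\infty)}(B_n(t)-t)\,d\kappa_n=\sum_{i\le n}f_{n,T}(nU_i)-\int f_{n,T}\,dt.$$

The Schwarz inequality gives $\int f_{n,T}dt\le C\sqrt{un}+n\bar\kappa_n(un)$ for every $u>0$. Thus $\int f_{n,T}dt=o(\sqrt n)$. Consequently, for a step function $f$ supported in $(0,T]$ and real $\theta$,

$$E\exp\Big\{i\int f\,dB_n+i\theta L_{n,T}\Big\}=\exp\Big\{\int_0^\infty\big(e^{i(f+\theta f_{n,T})}-1-i\theta f_{n,T}\big)dt+o(1)\Big\}.$$

On bounded intervals the integrand converges boundedly almost everywhere. On $(T',\infty)$, with $T'>T$, it equals $-\frac12\theta^2\bar\kappa_n^2\,(1+O(\bar\kappa_n(T')))$. So the exponent tends to

$$\int_0^\infty\big(e^{i(f+\theta f_T)}-1-i\theta f_T\big)dt-\sigma^2\theta^2/2 .$$

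This shows that $B_n$ on $(0,T]$ and $L_{n,T}$ converge jointly to $N$ on $(0,T]$ and $L_T+\sigma Z$.

For each $j$, we have $\varphi_n(j,t)\to(j^\alpha t^{1-\alpha}-t\mathbf 1_{\{t>1\}})/\alpha$ locally uniformly in $t>0$. Almost surely, $N$ vanishes near zero and does not jump at an atom of $\kappa$. By the continuous mapping theorem, the integral over $(0,T]$ converges jointly with $L_{n,T}$. An atom of $\kappa$ at $1$ affects only a non-random term, which does not depend on $T$ and which we absorb into $d_n$.

By (2.4), the remaining terms on the two sides have $L^1$ norms at most $C\bar\kappa_n(T)$ and $C\bar\kappa(T)$. Letting $n\to\infty$ and then $T\to\infty$ proves the lemma.

We record two more consequences of (2.3). If $\bar\kappa_n(t)\to0$ for all $t>0$, then

$$\Delta_n=c_n^{-1}\sum_{i\le n}\tilde Y_i-\int_{(1,\infty)}t\,d\kappa_n+o_P(1). \tag{2.5}$$

Indeed, $c_n^{-1}\sum\tilde Y_i=\int B_n\,d\kappa_n$. On $(1,\infty)$ we apply (2.4). The interval $(0,1]$ contributes $o_P(1)$ to both sides, because $P(B_n(\varepsilon)>0)\le\varepsilon$ and $B_n(1)=O_P(1)$. Next, since $g(u)\sim uJ(u)/\alpha$ as $u\downarrow0$,

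$$n(\tilde H-\tilde h_n)/c_n=(1/\alpha+o(1))\int_{(0,1]}t\,d\kappa_n . \tag{2.6}$$

**Proof of Theorem 1** (i) In the normal domain of attraction, $c_n\ge c\sqrt n$ and $nc_n^{-1}EY\mathbf 1_{\{Y>\varepsilon c_n\}}\to0$ for every $\varepsilon>0$ ([5], Section XVII.5). Since $Y-\tilde Y$ is bounded, it follows that $\int_0^1\bar\kappa_ndt\to0$. Hence $\bar\kappa_n\to0$ pointwise and $\int_{(0,1]}t\,d\kappa_n\to0$. Now (2.2), (2.5) and (2.6) show that $H$ is finite and

$$n(H_n-H)=\sum_{i\le n}(Y_i-EY)+o_P(c_n).$$

(ii) Here $k$ is regularly varying at zero with index $-1/p$, and $c_n\sim k(1/n)$. So $\sqrt n/c_n\to0$. By Potter's bounds, $\kappa_n\to(\kappa,0)$ with $\bar\kappa(t)=t^{-1/p}$. The first assertion follows from Lemma 1 and (2.2). If $p>1$, then $\int_{(0,1]}t\,d\kappa_n\to1/(p-1)$, and (2.6) gives the second.

## 3 Some lemmas on the Poisson integrals

We shall use Harris' inequality: two bounded functions of independent r.v.'s, both non-decreasing or both non-increasing in every coordinate, have non-negative covariance. By monotone convergence, the resulting inequality $Ef_1f_2\ge Ef_1Ef_2$ extends to unbounded non-negative functions.

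**Lemma 2** If $\kappa\ne0$ is admissible, then $W(\kappa)$ is non-degenerate, and its negative part satisfies $\|W(\kappa)^-\|_r=o(\sqrt r)$ as $r\to\infty$. Consequently $W(\kappa)+\sigma Z$ is not normal for any $\sigma\ge0$.

**Proof** Choose $T>1$ with $\kappa(0,T)>0$. Condition on $N(T)=1$ and on the path after $T$. The first jump time $\Gamma_1$ is then uniform on $(0,T)$, and $W(\kappa)$ is a constant plus $\alpha^{-1}\int_{[\Gamma_1,T]}t^{1-\alpha}d\kappa$. So $W(\kappa)$ is non-degenerate.

For $r\ge1$,

$$W(\kappa)\ge-\frac1\alpha\int_{(1,r]}t\,d\kappa+L_r-R_r .$$

The first term is $o(\sqrt r)$, since $\bar\kappa(t)=o(t^{-1/2})$. For $\theta\ge0$ we have $Ee^{-\theta L_r}\le\exp(\frac12\theta^2\int f_r^2dt)$, and $\int f_r^2dt\to0$. Hence $\|L_r^-\|_r=o(\sqrt r)$.

If $\alpha\ge1$, then $R_r\le0$ by convexity. If $\alpha<1$, then

$$0\le\xi_t\le C\min\{(N(t)-t)^2/t,\ |N(t)-t|\}.$$

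By Bernstein's inequality there is $c>0$ with $Ee^{c\xi_t}\le2$ for all $t\ge1$. Jensen's inequality then gives

$$E\exp\{cR_T/\bar\kappa(T)\}\le2,\qquad T\ge1, \tag{3.1}$$

where $0/0=0$. So $\|R_r\|_r\le Cr\bar\kappa(r)=o(\sqrt r)$, and the moment bound follows.

If $W(\kappa)+\sigma Z$ were normal, division of characteristic functions would show that $W(\kappa)$ is normal or constant. Both are excluded by what we have proved.

Let $\Gamma_1<\Gamma_2$ be the first two jump times of $N$, and put

$$q_\kappa(t)=\frac1\alpha\int_{[t,1]}s^{1-\alpha}\kappa(ds),\qquad W'=L_1-R_1,$$

with $q_\kappa(t)=0$ for $t>1$. Directly from the definitions,

$$q_\kappa(\Gamma_1)\le W(\kappa)-W'\le q_\kappa(\Gamma_1)+N(1)^\alpha q_\kappa(\Gamma_2). \tag{3.2}$$

The cumulants of $L_1$ of order $j\ge2$ are $\int f_1^jdt$. Together with (2.4), this shows that every moment of $W'$ is bounded in terms of $\bar\kappa(1)+\int_1^\infty\bar\kappa^2dt$.

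**Lemma 3** Let $0<r<2s$. Suppose that $q_\kappa(t)\le Kt^{-1/s}$, that $\bar\kappa(1)+\int_1^\infty\bar\kappa^2dt\le K$, and that $|d|\le K$. Then, for all $\varepsilon,x>0$, each of the numbers

$$E(|W(\kappa)-d|\wedge x)^r,\qquad \int_0^1(q_\kappa(t)\wedge x)^rdt$$

is at most $(1+\varepsilon)$ times the other plus a constant depending only on $\varepsilon,K,r,s,\alpha$.

**Proof** The density of $\Gamma_2$ is at most $t$, so $q_\kappa(\Gamma_2)$ has bounded moments of every order below $2s$. By (3.2) and Hölder's inequality, $E|W(\kappa)-d-q_\kappa(\Gamma_1)|^r\le C$. Moreover,

$$0\le\int_0^1(q_\kappa\wedge x)^rdt-E(q_\kappa(\Gamma_1)\wedge x)^r\le\int_0^1t\,q_\kappa(t)^rdt\le C .$$

It remains to use $(a+b)^r\le(1+\varepsilon)a^r+C_\varepsilon b^r$ for $a,b\ge0$.

The next lemma is the key to the light-tailed case. Its proof is a covering argument in the spirit of nonlinear large deviations [11]. We use the following entropy bound ([12], Theorem 2.7.5): *there is a universal $K$ such that, for every probability measure $Q$ on the line and every $\varepsilon>0$, the monotone functions with values in $[0,1]$ can be covered by at most $e^{K/\varepsilon}$ balls of radius $\varepsilon$ in $L^2(Q)$.*

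**Lemma 4** Let $\alpha<1/2$. Suppose that $\kappa\neq0$, that $\int_{(0,1]}t\,d\kappa<\infty$, and that $\bar\kappa(t)\le Ct^{-1/2-\delta}$ for $t\ge1$, where $\delta>0$. Put

$$V_\lambda=V_\lambda(\kappa)=\int_{(0,\infty)}\varphi(N(\lambda t),\lambda t)\,\kappa(dt),\qquad\lambda>0 .$$

Then for every positive integer $l$,

$$\log Ee^{-\theta V_l}=l\log Ee^{-\theta V_1}+o(\theta),\qquad\theta\to\infty. \tag{3.3}$$

**Proof** Since $E|\varphi(N(t),t)|\le C\min(t,\sqrt t)$, the integrals converge absolutely, a.s. and in $L^1$. By concavity $EV_1\le0$. Also $V_1-W(\kappa)$ is constant. So Jensen's inequality and Lemma 2 give

$$1\le Ee^{-\theta V_1}\le e^{C\theta^2},\qquad\theta\ge1. \tag{3.4}$$

Let $N_1,\dots,N_l$ be independent copies of $N$, and let $V^{(i)}$ be $V_1$ computed from $N_i$. Realize $N(lt)$ as $\sum_iN_i(t)$. With $\mu(dt)=\alpha^{-1}t^{1-\alpha}\kappa(dt)$, we get

$$V_l-\sum_iV^{(i)}=\int\Big[l^{1-\alpha}\Big(\sum_iN_i\Big)^\alpha-\sum_iN_i^\alpha\Big]d\mu\ \ge0. \tag{3.5}$$

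This proves $\log Ee^{-\theta V_l}\le l\log Ee^{-\theta V_1}$.

For the other direction, we shall find an event which carries enough of $Ee^{-\theta V_1}$ and on which (3.5) is small. We may assume $\delta<1/2-\alpha$. Fix $\varepsilon\in(0,1)$ and put $T=\theta^4$.

The event $G_1=\{N(1)=0,\ N(T)\le2T\}$ has probability at least $1/(2e)$. Its indicator and $e^{-\theta V_1}$ are non-decreasing functions of the waiting times of $N$. By Harris' inequality,

$$E[e^{-\theta V_1};G_1]\ge(2e)^{-1}Ee^{-\theta V_1}.$$

By the Schwarz inequality, (3.1) and (3.4),

$$E[e^{-\theta V_1};R_T>\varepsilon]\le\exp(C\theta^2-c\varepsilon\theta^{2+4\delta})\to0 .$$

So for large $\theta$, the event $G_2=G_1\cap\{R_T\le\varepsilon\}$ satisfies $E[e^{-\theta V_1};G_2]\ge\frac16Ee^{-\theta V_1}$.

On $G_2$, the function $N^{\alpha/2}$ is monotone on $(1,T]$ with values in $[0,(2T)^{\alpha/2}]$. Also $\mu(1,T]\le CT^{1/2-\alpha-\delta}$. By the entropy bound, all such functions are covered by at most

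$$\exp(CT^{1/4-\delta/2}/\varepsilon)=\exp(C\theta^{1-2\delta}/\varepsilon)$$

balls of radius $\varepsilon$ in $L^2((1,T],\mu)$. For one of these balls $\mathcal B$, the event $G_3=G_2\cap\{N^{\alpha/2}\in\mathcal B\}$ therefore satisfies

$$E[e^{-\theta V_1};G_3]\ge\tfrac16\exp(-C\theta^{1-2\delta}/\varepsilon)\,Ee^{-\theta V_1}. \tag{3.6}$$

Suppose that all of $N_1,\dots,N_l$ lie in $G_3$. The integrand in (3.5) vanishes on $(0,1]$. Since $\varphi(\sum N_i,lt)\le\sum(N_i-t)$, the contribution of $(T,\infty)$ is at most the sum of the $l$ copies of $R_T$, hence at most $l\varepsilon$. On $(1,T]$ we use

$$l^{1-\alpha}\Big(\sum_iy_i^{2/\alpha}\Big)^\alpha-\sum_iy_i^2\le C\sum_{i,j}(y_i-y_j)^2,\qquad y_1,\dots,y_l\ge0 .$$

To verify this, note that both sides are homogeneous of degree two, so we may assume $\sum y_i=l$. Near $(1,\dots,1)$ the left side is smooth and non-negative, and it vanishes at that point. This gives the bound there, and compactness gives it elsewhere. Taking $y_i=N_i^{\alpha/2}$, we see that $(1,T]$ contributes at most $C\varepsilon^2$.

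It follows that

$$Ee^{-\theta V_l}\ge e^{-C\varepsilon\theta}\big(E[e^{-\theta V_1};G_3]\big)^l,$$

with $C$ independent of $\varepsilon$ and $\theta$. Insert (3.6), take logarithms and divide by $\theta$. Letting $\theta\to\infty$ and then $\varepsilon\to0$ proves (3.3).

For $\alpha<1$ define the bias kernel $v(t)=-E\varphi(N(t),t)$. It is continuous, and $0<v(t)\le C\min(t,1)$ by (2.4).

**Lemma 5** Let $\alpha,\tau\in(0,1)$. Suppose that $\bar\kappa(t)\le Ct^{-\tau}$ for all $t>0$, and that

$$\int v(\lambda t)\,\kappa(dt)=\beta\lambda^\tau$$

for all rational $\lambda>0$. Then $\bar\kappa(t)=c_0t^{-\tau}$, where $c_0$ depends only on $\alpha,\tau,\beta$.

**Proof** By dominated convergence, the equation holds for all $\lambda>0$. Choose $c_0$ so that the measure $\kappa_0$ with tail $c_0t^{-\tau}$ satisfies the same equation. In the coordinate $s=\log t$, the signed measure $\nu=t^\tau(\kappa-\kappa_0)$ has uniformly bounded variation on unit intervals. It annihilates all translates of the integrable function $e^{-\tau s}v(e^s)$. The same is true of the bounded functions obtained by convolving $\nu$ with continuous functions of compact support.

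Wiener's theorem ([13], Chapter 9) says that *the translates of an integrable function whose Fourier transform has no real zero span a dense subspace of $L^1$.* So $\nu=0$ will follow if we show that

$$\int_0^\infty v(t)t^{-z-1}dt\ne0\qquad\text{whenever }\operatorname{Re}z=\tau. \tag{3.7}$$

For $x\ge0$ we have $x^\alpha=\Gamma(1-\alpha)^{-1}\int_0^\infty xe^{-xs}s^{-\alpha}ds$. Apply this with $x=t$. Apply it also with $x=N(t)$, take expectations and substitute $y=1-e^{-s}$. Subtracting gives

$$v(t)=\frac{t^{2-\alpha}}{\alpha\Gamma(1-\alpha)}\int_0^\infty e^{-ty}y^{-\alpha}\eta(y)dy,$$

where $\eta(y)=1$ for $y\ge1$, and

$$\eta(y)=1-\Big(\frac{y}{-\log(1-y)}\Big)^\alpha=1-\Big(\int_0^1(1-y)^wdw\Big)^\alpha,\qquad0<y<1 .$$

The last form shows that $\eta$ is convex on $[0,1]$ and increases strictly from $0$ to $1$. By Fubini's theorem and integration by parts, the integral in (3.7) equals

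$$\frac{\Gamma(2-\alpha-z)}{\alpha\Gamma(1-\alpha)}\int_0^\infty y^{z-2}\eta(y)dy=\frac{\Gamma(2-\alpha-z)}{\alpha\Gamma(1-\alpha)(1-z)}\int_0^\infty e^{-zs}\eta'(e^{-s})ds .$$

The function $e^{-\tau s}\eta'(e^{-s})$ is positive, integrable and strictly decreasing on $(0,\infty)$. Its integral is positive. By pairing consecutive half-periods, so is its sine transform at every positive frequency. This proves (3.7) and the lemma.

## 4 The proof of Theorem 2

By Theorem 1 and the convergence of types theorem, it suffices to show that (1.2) implies $Y\in\mathcal D(p)$, with $p$ determined by $\alpha$ and the type of $W$. If $EY^2<\infty$, then $Y\in\mathcal D(2)$ and $W$ is normal. So assume (1.2) and $EY^2=\infty$. Then

$$I(u):=\int_u^1k(w)^2dw\to\infty\qquad\text{as }u\downarrow0 .$$

Put $c_n=\max(na_n,\sqrt n)$ and define $\kappa_n$, $\Delta_n$ as in Section 2. By (2.2), $\Delta_n$ is tight after centering.

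**Step 1. Compactness.** We claim that, for each $\varepsilon\in(0,1]$, the sequence

$$e_n=\bar\kappa_n(\varepsilon)+\Big(\int_1^\infty\bar\kappa_n^2dt\Big)^{1/2}$$

is bounded. Suppose that $e_n\to\infty$ along a subsequence. Let $\kappa_n'$ be the restriction of $\kappa_n/e_n$ to $[\varepsilon,\infty)$. By Helly's theorem, $\kappa_n'\to(\kappa',\sigma')\ne(0,0)$ along a further subsequence. Also $\sqrt n\,\bar\kappa_n'(un)\le k(u)/I(1/n)^{1/2}\to0$. By Lemmas 1 and 2, $\Delta_n'=\int\varphi_n(B_n(t),t)d\kappa_n'$ has a non-degenerate limit after centering. So there are constants $d_n$ and $x<y$ such that, for large $n$ in the subsequence,

$$P(\Delta_n'\le d_n+x)\ge c,\qquad P(\Delta_n'\ge d_n+y)\ge c .$$

Write $\Delta_n/e_n=\Delta_n'+\Delta_n''$, and let $m_n$ be a median of $\Delta_n''$. Both summands are non-increasing in each $U_i$. By Harris' inequality, each of the events

$$\{\Delta_n/e_n\le d_n+m_n+x\},\qquad\{\Delta_n/e_n\ge d_n+m_n+y\}$$

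has probability at least $c/2$. This contradicts the tightness of the centered $\Delta_n$, and proves the claim.

In particular $nI(1/n)/c_n^2$ is bounded, so $c_n/\sqrt n\to\infty$. Thus $c_n=na_n$ eventually, and by (2.2), $\Delta_n$ converges to $W$ after centering. Every subsequence has a further subsequence along which $\kappa_n\to(\kappa,\sigma)$. By Lemma 1, for every such limit,

$$W(\kappa)+\sigma Z\ \text{ has the law of }W\text{ up to a translation.} \tag{4.1}$$

If $W$ is normal, Lemma 2 shows that every limit has $\kappa=0$. Then (2.5) applies, and $Y\in\mathcal D(2)$. From now on $W$ is not normal.

**Step 2. The set of limit measures.** By (4.1), no limit has $\kappa=0$. A diagonal argument gives $t_0\in(0,1]$ with $\liminf\bar\kappa_n(t_0)>0$. For small $u$, take $n=\lfloor t_0/u\rfloor$. Then $k(u)\ge cc_n$, while Step 1 gives $k(u/2)\le Cc_n$ and $I(u)\le Cuc_n^2$. Together with $I(u)\ge uk(2u)^2$, this yields

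$$k(u/2)\le Ck(u),\qquad cuk(u)^2\le I(u)\le Cuk(u)^2,\qquad c_n\asymp k(1/n).$$

Since $I'=-k^2$ almost everywhere, $u^{2\delta}I(u)$ is non-increasing near zero for some $\delta>0$. So $\limsup_n\int_T^\infty\bar\kappa_n^2dt\le CT^{-2\delta}$, and every limit has $\sigma=0$.

Let $\mathcal K$ be the set of limit measures. The same estimates give constants $C$ and $D$ such that, for all $\kappa\in\mathcal K$ and $0<s\le t$,

$$C^{-1}(t/s)^{1/2+\delta}\le\frac{\bar\kappa(s)}{\bar\kappa(t)}\le C(t/s)^D,\qquad C^{-1}\le\bar\kappa(1)\le C. \tag{4.2}$$

By (3.2), the family $\{W(\kappa):\kappa\in\mathcal K\}$ is tight. So the translations in (4.1) are uniformly bounded.

Let $\kappa$ be the limit along $n_j$, and let $\lambda>0$. Pass to a subsequence of $\lfloor\lambda n_j\rfloor$ along which $c_{\lfloor\lambda n_j\rfloor}/c_{n_j}$ converges. We obtain a number $A(\kappa,\lambda)>0$ and a measure $\kappa^{(\lambda)}\in\mathcal K$ with

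$$\bar\kappa^{(\lambda)}(t)=\bar\kappa(t/\lambda)/A(\kappa,\lambda).$$

The number $A(\kappa,\lambda)$ is unique by (4.1), because $W(c\kappa)=cW(\kappa)$ and $W$ is non-degenerate. By uniqueness and (4.2),

$$A(\kappa,\lambda\lambda')=A(\kappa,\lambda)A(\kappa^{(\lambda)},\lambda'),\qquad A(\kappa,\lambda)\asymp\bar\kappa(1/\lambda), \tag{4.3}$$

where the second relation is uniform in $\kappa$ and $\lambda$.

We shall prove that

$$\mathcal K\text{ consists of one measure, and its tail is }c_0t^{-\tau}. \tag{4.4}$$

Then $\tau>1/2$ by (4.2), and $k(t/n)/c_n\to c_0t^{-\tau}$ for all $t>0$. Hence $Y\in\mathcal D(p)$ with $p=1/\tau<2$.

We need an elementary fact. *If $f$ is positive and monotone on $(0,\infty)$, there is a real number $\chi$ such that, whenever $f(ax)/f(x)$ has a finite positive limit as $x\to\infty$, the limit is $a^\chi$.* Indeed, such numbers $a$ form a multiplicative group, and the limit is a monotone homomorphism on it.

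Put $\rho=\sup\{r\ge0:E|W|^r<\infty\}$. By (3.2) and Hölder's inequality, $\rho=\sup\{r\ge 0:\int_0^1q_\kappa^rdt<\infty\}$ for every $\kappa\in\mathcal K$. By (4.2), $\rho>0$. For $0<s<\rho$, the first inequality in (3.2) bounds $\int_0^1q_\kappa^sdt$ uniformly on $\mathcal K$. Since $q_\kappa$ is non-increasing,

$$q_\kappa(t)\le C_st^{-1/s},\qquad\kappa\in\mathcal K,\quad0<s<\rho. \tag{4.5}$$

**Step 3. The case $\rho<\infty$.** Fix $r\in(\rho,2\rho)$ and put $M(x)=E(|W|\wedge x)^r$. Then $M(x)\to\infty$. By (4.5) and Lemma 3,

$$\int_0^1(q_\kappa(t)\wedge x)^rdt\sim M(x)\quad\text{as }x\to\infty,\text{ uniformly in }\kappa\in\mathcal K. \tag{4.6}$$

Fix $\kappa$ and $\lambda$, and put $a=A(\kappa,\lambda)\lambda^{\alpha-1}$. For $t<\min(1,\lambda)$, the functions $q_{\kappa^{(\lambda)}}(t)$ and $a^{-1}q_\kappa(t/\lambda)$ differ by a constant. Applying (4.6) to both measures gives

$$M(x)\sim\lambda a^{-r}M(ax).$$

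Thus the non-increasing function $f(x)=x^{-r}M(x)$, which does not depend on $\kappa$, satisfies $f(ax)/f(x)\to1/\lambda$. By the elementary fact, $a=\lambda^\gamma$ with one $\gamma>0$ for all $\kappa$ and $\lambda$.

So $A(\kappa,\lambda)=\lambda^\tau$ with $\tau=\gamma+1-\alpha$. By (4.3), $\bar\kappa(t)\asymp t^{-\tau}$ uniformly, and $\tau>1/2$ by (4.2). Hence, uniformly in $\kappa$ and $t$,

$$Q_\kappa(t):=\frac1\alpha\int_{[t,\infty)}s^{1-\alpha}\kappa(ds)\asymp t^{-\gamma}.$$

It follows that $\rho=1/\gamma$, so $r\gamma>1$. Both $\int_1^\infty Q_\kappa^rdt$ and $\sup_{t\le1}(Q_\kappa(t)-q_\kappa(t))$ are bounded on $\mathcal K$. Therefore (4.6) remains true with $\int_0^\infty(Q_\kappa\wedge x)^rdt$ on the left.

Apply this to $\kappa^{(\lambda)}$ with $x=y\lambda^{-\gamma}$, and let $\lambda\downarrow0$. Since $Q_{\kappa^{(\lambda)}}(t)=\lambda^{-\gamma}Q_\kappa(t/\lambda)$, we obtain

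$$\int_0^\infty(Q_\kappa(t)\wedge y)^rdt=\lim_{\lambda\downarrow0}\lambda^{r\gamma-1}M(y\lambda^{-\gamma}),\qquad y>0 .$$

The right side does not depend on $\kappa$. The left side, as a function of $y$, determines the monotone function $Q_\kappa$, and hence $\kappa$. So $\mathcal K$ has one element. The identity $\kappa^{(\lambda)}=\kappa$ now gives (4.4), with $\tau=1/\rho+1-\alpha$.

**Step 4. The case $\rho=\infty$.** By (4.5), $\kappa[t,2t)\le C_\varepsilon t^{\alpha-1-\varepsilon}$ for $t\le1/2$ and every $\varepsilon>0$. Summing over dyadic intervals gives

$$\bar\kappa(t)\le C_\varepsilon t^{-\max(1-\alpha,0)-\varepsilon},\qquad t\le1 .$$

Comparison with (4.2) forces $\alpha<1/2$. Take $\varepsilon=\alpha/2$, and for $t\ge1$ apply the bound to $\kappa^{(1/t)}$ at the point $1/t$. We find, uniformly on $\mathcal K$,

$$\bar\kappa(t)\le Ct^{-1+\alpha/2}\quad(t\le1),\qquad\bar\kappa(t)\ge ct^{-1+\alpha/2}\quad(t\ge1). \tag{4.7}$$

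So Lemma 4 applies to every $\kappa\in\mathcal K$, and the bias

$$\beta(\kappa):=-EV_1(\kappa)=\int v\,d\kappa$$

is bounded on $\mathcal K$. Translate $W$ so that $EW=0$. Then

$$V_\lambda(\kappa)=A(\kappa,\lambda)V_1(\kappa^{(\lambda)})\stackrel d=A(\kappa,\lambda)\big[W-\beta(\kappa^{(\lambda)})\big]. \tag{4.8}$$

Since $\varphi(j,t)\le j-t$, (4.7) gives

$$E[V_1(\kappa)\mid N(T)=0]\le-\frac1\alpha\int_{(0,T]}t\,d\kappa\to-\infty\qquad\text{as }T\to\infty .$$

So $W$ is unbounded below. The function $\Psi(\theta)=\log Ee^{-\theta W}$ is finite by Lemma 2. It is positive and increasing for $\theta>0$, and $\Psi(\theta)/\theta\to\infty$. By (3.3) and (4.8), with $A=A(\kappa,l)$,

$$\Psi(A\theta)+A\beta(\kappa^{(l)})\theta=l\Psi(\theta)+l\beta(\kappa)\theta+o(\theta). \tag{4.9}$$

We use (4.9) twice. First, its leading terms give $\Psi(A\theta)/\Psi(\theta)\to l$. By the elementary fact, $A(\kappa,l)=l^\tau$, where $\tau$ depends only on the type of $W$. By (4.3), $A(\kappa,\lambda)=\lambda^\tau$ for all rational $\lambda>0$, and $\bar\kappa(t)\asymp t^{-\tau}$. By (4.2) and (4.7), $1/2<\tau<1$.

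Second, take $l=2$ in (4.9) and divide by $\theta$. This gives

$$2\beta(\kappa)-2^\tau\beta(\kappa^{(2)})=\lim_{\theta\to\infty}\frac{\Psi(2^\tau\theta)-2\Psi(\theta)}{\theta},$$

and the right side does not depend on $\kappa$. The finite number $\omega=\sup_{\mathcal K}\beta-\inf_{\mathcal K}\beta$ therefore satisfies $2\omega\le2^\tau\omega$. Since $\tau<1$, we get $\omega=0$. Thus $\beta$ is constant on $\mathcal K$.

Taking expectations in (4.8), we obtain $\int v(\lambda t)\kappa(dt)=\beta\lambda^\tau$ for every $\kappa\in\mathcal K$ and every rational $\lambda>0$. Lemma 5 gives (4.4).

In both cases $p=1/\tau$ is determined by $\alpha$ and the type of $W$. Theorem 2 is proved.

**Proof of the Corollary** We use two standard facts ([14], Chapter 1). A law with upper quantile function $Q$ belongs to $\mathcal M(\gamma)$ if and only if, for some $d_n>0$,

$$\frac{Q(s/n)-Q(t/n)}{d_n}\to\int_s^tx^{-\gamma-1}dx,\qquad s,t>0 .$$

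For $\gamma>0$, this is equivalent to regular variation of the tail with index $-1/\gamma$.

The upper quantile functions of $X$ and $\tilde Y$ are $m[u,1]$ and $k(u)=\int_{[u,1]}\tilde J\,dm$. Also $\tilde J(t/n)/\tilde J(1/n)\to t^{\alpha-1}$ locally uniformly. Hence $F\in\mathcal M(\gamma)$ if and only if the law of $\tilde Y$ belongs to $\mathcal M(\tau)$, where $\tau=\gamma+1-\alpha$. Since $Y-\tilde Y$ is bounded, (a) follows from Theorem 2.

If $\tau<1/2$, then $EY^2<\infty$. If $\tau=1/2$, then $P(Y>y)$ is regularly varying with index $-2$. In both cases $Y\in\mathcal D(2)$, which proves (b).

Finally, let $\alpha<1/2$ and $Y\in\mathcal D(2)$. Then $Y$ has finite moments of all orders below two, so $k(u)=O(u^{-1/2-\varepsilon})$ for every $\varepsilon>0$. Hence

$$m[u,2u)\le Ck(u)/\tilde J(u)=O(u^{1/2-\alpha-2\varepsilon}).$$

For small $\varepsilon$ this is summable over dyadic $u$, so $m(0,1]<\infty$ and $X$ is bounded. Thus an unbounded risk cannot give a normal limit. An unbounded risk in $\mathcal M(\gamma)$ has $\gamma\ge0>\alpha-1/2$, so (c) follows from (a).

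## References

[1] Wang S. Insurance pricing and increased limits ratemaking by proportional hazards transforms. Insurance: Mathematics and Economics 1995(17):43-54

[2] Wang S. An actuarial index of the right-tail risk. North American Actuarial Journal 1998(2):88-101

[3] Cheng S, Wang X and Yang J. On a kind of integrals of empirical processes concerning insurance risk. School of Mathematical Sciences, Peking University.

[4] Jones B L and Zitikis R. Empirical estimation of risk measures and related quantities. North American Actuarial Journal 2003(7):44-54

[5] Feller W. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley 1971, New York.

[6] Mason D M and Shorack G R. Necessary and sufficient conditions for asymptotic normality of L-statistics. Annals of Probability 1992(20):1779-1804

[7] Mason D M and Shorack G R. Non-normality of a class of random variables. In: Sums, Trimmed Sums and Extremes. Birkhäuser 1991, Boston.

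[8] Csörgő S, Haeusler E and Mason D M. A probabilistic approach to the asymptotic distribution of sums of independent, identically distributed random variables. Advances in Applied Mathematics 1988(9):259-333

[9] Barczyk A, Janssen A and Pauly M. The asymptotics of L-statistics for non i.i.d. variables with heavy tails. Probability and Mathematical Statistics 2011(31):285-299

[10] Kesten H. Convergence in distribution of lightly trimmed and untrimmed sums are equivalent. Mathematical Proceedings of the Cambridge Philosophical Society 1993(113):615-638

[11] Chatterjee S and Dembo A. Nonlinear large deviations. Advances in Mathematics 2016(299):396-450

[12] van der Vaart A W and Wellner J A. Weak Convergence and Empirical Processes. Springer 1996, New York.

[13] Rudin W. Functional Analysis, 2nd ed. McGraw-Hill 1991, New York.

[14] de Haan L and Ferreira A. Extreme Value Theory: An Introduction. Springer 2006, New York.
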